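\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{protocol}{Protocol}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection\,\Alph{subsection}}

\title{Shadow certification and digital signatures by counting Pauli pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Classical shadows can serve as the public key of a digital signature. Niroula
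\emph{et al.} proved this under a no-learning assumption, using a
state-certification protocol that applies a random Clifford circuit to a few
qubits. The analysis of that protocol passes through the Clifford 3-design
theorem, shadow norms, and a decomposition of the variance over measurement
outcomes. In this work, we give a short proof that needs none of these and
imports no result from the literature. A count of commuting Pauli pairs shows
that the mean squared distance of the score from a fixed constant does not
depend on the measured state. The certification and security theorems follow
at full strength. The leading constant in the sample complexity falls from
$104$ to below $64$, and a closed-form bound recovers the confidence level that
the original experiment obtained with a separate numerical procedure.
\end{abstract}

Randomized measurements turn copies of a quantum state into a classical record
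that can be compared with a hypothesis chosen later~\cite{HKP}. Huang, Preskill,
and Soleimanifar showed that single-qubit measurements suffice to certify almost
every pure state, through a statistic called the shadow overlap~\cite{HPS}. Such
records also have cryptographic uses. Khurana and Tomer built one-way puzzles
from them~\cite{KT}, and Niroula \emph{et al.}~\cite{N} used them to replace the
quantum public keys in the signature scheme of Ref.~\cite{FGSY}.

The main guarantee of Ref.~\cite{N} has two parts. Its Theorem~1 turns any shadow
overlap protocol into a signature scheme. Its Theorem~11 supplies the protocol
and bounds its sample complexity. The first part is a union bound, and the
mathematical work lies in the second.

In this work, we prove both parts from the definitions, for the same protocols
and under the same hypotheses. The simplification is in the certification
theorem, which we reduce to two short lemmas. We keep the union bound of
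Ref.~\cite{N} and claim no new idea for it. Complete statements and proofs are
in the Supplementary Information (SI).

\section*{Digital signatures}

The signer draws two circuits $C^0,C^1$ from a finite family $\cC$, publishes
shadows of their output states, and signs the bit $b$ by disclosing $C^b$. The
receiver tests the disclosed circuit against the shadows. A forger must
therefore find either a circuit whose output is close to the true state or a
circuit on which the test errs. If the first event has probability at most
$\eta$, and the test errs on each fixed circuit with probability at most
$\delta$, then forgery has probability at most $\eta+|\cC|\delta$ (SI
Sec.~\ref{sec:signature}). It remains to find how many shadows make $\delta$
small.

\section*{Shadow overlap}

Each shot selects $m$ of the $n$ qubits and measures the others in the
computational basis. The selected qubits are measured in a random Clifford
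basis. This gives a score $\omega$ that estimates their fidelity with the state
in which the hypothesis $\ket\psi$ would have left them. Let $\tau$ be the
relaxation time of $\ket\psi$. We prove in SI Sec.~\ref{sec:shadow} that
\begin{equation}\label{eq:main}
T\ \ge\ \left(\frac{64\tau^2}{\eps^2}+\frac{8\tau}{3\eps}\,2^m\right)
\ln\frac1\delta
\end{equation}
shots distinguish fidelity below $1-\eps$ from fidelity at least
$1-\eps/(2\tau)$, with error probability at most $\delta$. Theorem~11 of
Ref.~\cite{N} has $104$ in place of $64$ and $\ln(2/\delta)$ in place of
$\ln(1/\delta)$.

The difficulty is that $\omega$ can be as large as $d=2^m$, while
Eq.~\eqref{eq:main} requires a variance bound independent of $d$.
Ref.~\cite{N} bounds the variance for each outcome on the other qubits by $3$,
citing Lemma~1 and Proposition~1 of Ref.~\cite{HKP}. That proposition rests on
the third moment of a Haar-random state and on the theorem that the Clifford
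group is a 3-design~\cite{Webb,Zhu}. A further argument controls the variation
between outcomes and gives $3.25$.

We replace this chain by one identity. Every Clifford measurement reveals the
values of $d-1$ commuting Pauli operators, so counting gives the probability
that it reveals a given one or a given pair. Anticommuting pairs are never
revealed together, and these are exactly the pairs that cancel when a linear
combination of Pauli operators is squared. The second moment of the score can
therefore be read from the equation $\phi^2=\phi$ for the target projector.
Completing the square gives
\begin{equation}\label{eq:identity}
\E\left(\omega-\frac{d}{d+2}\right)^2=\frac{2d(d+1)}{(d+2)^2}<2 .
\end{equation}
Neither constant depends on the measured state or on the target. The bound
therefore survives averaging over the outcomes on the other qubits, and
$\Var\omega<2$.

The ingredients have clear precedents. The symmetry behind the count is part of
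the Pauli 2-mixing property from which Webb derives the 3-design
theorem~\cite{Webb}. Pauli expansions of shadow estimators are
standard~\cite{Bu,CK}, and pair probabilities appear in
Refs.~\cite{Bertoni,Brieger}. The closest calculation we know is that of Brieger
\emph{et al.}~\cite{Brieger}, who allow noisy gates and bound the pair terms in
absolute value. Their bound involves the $\ell_1$ norm of the Pauli
coefficients, which can grow with $d$. Equation~\eqref{eq:identity} also follows
from known exact formulas for 3-designs~\cite{HKP,Innocenti}, so we do not claim
the value of the moment as new. Our contribution is the direct route to it and
the use of its state-independent form. The spectral-gap comparison between
overlap and fidelity is due to Ref.~\cite{HPS}.

\section*{Outlook}

The variance bound of $2$ is sharp as $m$ grows, so a smaller uniform bound
would require a different score or measurement. As in Ref.~\cite{N}, security
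remains conditional on the no-learning assumption and on a bound for $\tau$
throughout $\cC$. Proving such a bound for the circuits used in the experiment
is a natural next step.

\clearpage
\begin{center}
\textbf{\large Supplementary Information}
\end{center}

\section{Signatures from shadow overlap protocols}\label{sec:signature}

We first fix the setting of Ref.~\cite{N}. Throughout, $0<\eps\le1$ and
$0<\delta<1$. We write $\ket C=C\ket{0^n}$ for the output of a circuit $C$ in the
finite family $\cC$.

\begin{definition}[Shadow overlap protocol]\label{def:protocol}
A $(T,\delta,\eps,\tau(\cdot))$ protocol measures $T$ copies of a state $\rho$
without reference to any hypothesis, and later tests a hypothesis $\ket\psi$
against the record. For every $\rho$ and every fixed admissible $\ket\psi$, with
probability at least $1-\delta$ it outputs
\begin{itemize}
\item \textsc{Failed}, if $\bra\psi\rho\ket\psi<1-\eps$;
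\item \textsc{Certified}, if $\bra\psi\rho\ket\psi\ge1-\eps/(2\tau(\ket\psi))$.
\end{itemize}
For signatures, the admissible hypotheses are the states $\ket C$ with
$C\in\cC$.
\end{definition}

\begin{protocol}[Single-bit signature~\cite{N}]\label{prot:signature}
The secret key is a pair of independent uniform circuits $C^0,C^1\in\cC$. The
public key is the pair of records obtained by measuring $T$ copies of
$\ket{C^0}$ and $T$ copies of $\ket{C^1}$. The signed message for the bit $b$ is
$(b,C^b)$. The receiver accepts $(b,D)$ when $D\in\cC$ and record $b$ certifies
$\ket D$.
\end{protocol}

\subsection{Security for a single bit}

Fix a bit $b$ and an adversary $\cA$ that tries to sign it. We let $\cA$ see the
public key and even $C^{1-b}$. Then $\cA$ also acts as a learner: given $T$
copies of $\ket C$, measure them to form record $b$, generate the other circuit
and record independently, and run $\cA$. The \emph{no-learning assumption} with
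parameters $(\eps,\eta)$ says that, for uniform $C\in\cC$, this learner returns
some $D\in\cC$ with $|\langle D|C\rangle|^2\ge1-\eps$ with probability at most
$\eta$.

\begin{theorem}[Theorem 1 of Ref.~\cite{N}]\label{thm:security}
Instantiate Protocol~\ref{prot:signature} with any
$(T,\delta,\eps,\tau(\cdot))$ protocol. Suppose that the no-learning assumption
holds with parameters $(\eps,\eta)$ and that $\tau(\ket C)\le\tau^*$ for all
$C\in\cC$. Then $\cA$ is accepted with probability at most $\eta+|\cC|\delta$.
An honest signer whose states have fidelity at least $1-\eps/(2\tau^*)$ is
accepted with probability at least $1-\delta$.
\end{theorem}

\begin{proof}
Call $D\in\cC$ \emph{far} if $|\langle D|C^b\rangle|^2<1-\eps$. The adversary
returns a member of $\cC$ that is not far with probability at most $\eta$.
Conditioned on $C^b$, the far circuits are fixed before the record is drawn, so
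each is returned and accepted with probability at most $\delta$. Summing gives
the first claim. The second follows from Definition~\ref{def:protocol} and
$\tau(\ket{C^b})\le\tau^*$.
\end{proof}

\subsection{Noisy public keys}

This subsection is not needed for the main theorems. Suppose that the records
come from states $\rho_C$ with $\bra C\rho_C\ket C\ge1-h$, where $0\le h<\eps$.
We now require the no-learning assumption for a learner given copies of
$\rho_C$. If the noise is a channel that does not depend on $C$, this is the
noiseless assumption for the learner that first applies that channel.

\begin{corollary}[cf.\ Corollary 1 of Ref.~\cite{N}]
Theorem~\ref{thm:security} holds for these noisy keys if, in the certification
protocol and in the honest signer's fidelity condition, $\eps$ is replaced by
\[
\eps_{\mathrm{noisy}}=\Bigl(\sqrt{\eps(1-h)}-\sqrt{h(1-\eps)}\Bigr)^2 .
\]
For depolarizing noise, $\rho_C=(1-h)\ket C\bra C+hI/2^n$, one may take
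$\eps_{\mathrm{noisy}}=\eps-h$.
\end{corollary}

\begin{proof}
It suffices to show that $\bra D\rho_C\ket D<1-\eps_{\mathrm{noisy}}$ for every
$D$ far from $C$. For depolarizing noise, use $\rho_C\le\ket C\bra C+hI$. In
general, choose angles in $[0,\pi/2]$ with $\eps=\sin^2\alpha$, $h=\sin^2\beta$,
$\bra C\rho_C\ket C=\cos^2\beta'$, and
$\ket D=\cos\alpha'\ket C+\sin\alpha'\ket{C^\perp}$ up to a phase. Then
$\beta'\le\beta<\alpha<\alpha'$ and
$\bra{C^\perp}\rho_C\ket{C^\perp}\le\sin^2\beta'$. By the triangle inequality,
\[
\bigl\|\sqrt{\rho_C}\,\ket D\bigr\|
\le\cos\alpha'\cos\beta'+\sin\alpha'\sin\beta'
<\cos(\alpha-\beta)=\sqrt{1-\eps_{\mathrm{noisy}}}.\qedhere
\]
\end{proof}

\section{Shadow overlap with random Cliffords}\label{sec:shadow}

Fix an $n$-qubit hypothesis $\ket\psi$ and a level $1\le m\le n$, and set
\[
d=2^m,\qquad c=\frac d{d+2},\qquad v=\frac{2d(d+1)}{(d+2)^2}<2 .
\]
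For a set $k$ of $m$ qubits and a bit string $z$ on the other qubits, let
$L_{k,z}$ be the orthogonal projector onto the span of the $m$-qubit vector
$\langle z|\psi\rangle$. If that vector vanishes, then $L_{k,z}=0$, following
the convention of Ref.~\cite{HPS}. With $k$ uniform, define
\[
L=\E_k\sum_z\ket z\bra z\otimes L_{k,z}.
\]
For each $k$ the sum is a projector that fixes
$\ket\psi=\sum_z\ket z\otimes\langle z|\psi\rangle$. Hence $0\le L\le I$ and
$L\ket\psi=\ket\psi$. The \emph{relaxation time} $\tau$, assumed finite, is
defined by letting $1-1/\tau$ be the largest eigenvalue of $L$ on the orthogonal
complement of $\ket\psi$. (Ref.~\cite{N} uses a transition matrix similar to
$L$, which gives the same number.) Thus
\begin{equation}\label{eq:gap}
\frac1\tau\bigl(I-\ket\psi\bra\psi\bigr)\ \le\ I-L\ \le\ I-\ket\psi\bra\psi .
\end{equation}

\begin{protocol}[Level-$m$ certification; Protocol 4 of Ref.~\cite{N}]
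\label{prot:clifford}
On each of $T$ copies of $\rho$, independently:
\begin{enumerate}
\item Choose $k$ uniformly. Measure the other qubits in the computational
basis, with outcome $z$.
\item Apply a uniformly random $m$-qubit Clifford unitary $U$ to the qubits in
$k$. Measure them in the computational basis, with outcome $x$.
\end{enumerate}
To test $\ket\psi$, give each shot the score
$\omega=(d+1)\bra xUL_{k,z}U^\dagger\ket x-\tr L_{k,z}$. Output
\textsc{Certified} if the average score $\hat\omega$ is at least
$1-3\eps/(4\tau)$, and \textsc{Failed} otherwise.\footnote{The statement of
Theorem~11 in Ref.~\cite{N} prints the threshold as $3\eps/(4\tau)$. Its proof
uses $1-3\eps/(4\tau)$, as does Ref.~\cite{HPS}.}
\end{protocol}

\subsection{Moments of the score}

A \emph{Pauli} will mean a nonidentity element of $\{I,X,Y,Z\}^{\otimes m}$.
Conjugation by a Clifford unitary permutes the Paulis up to sign. We say that
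$U$ \emph{reveals} $P$ if $UPU^\dagger$ is diagonal.

\begin{lemma}\label{lem:count}
A uniformly random Clifford unitary reveals a given Pauli with probability
$p=1/(d+1)$. It reveals two given distinct commuting Paulis with probability
$q=2p/(d+2)$.
\end{lemma}

\begin{proof}
We ignore signs. Single-qubit Cliffords turn any Pauli into a product of $Z$'s,
and CNOTs and swaps turn that product into $Z_1$. A second Pauli that commutes
with $Z_1$ and differs from it has the form $I\otimes Q$ or $Z\otimes Q$ with
$Q\ne I$. The same step on the other qubits turns it into $Z_2$ or $Z_1Z_2$, and
a CNOT sends $Z_1Z_2$ to $Z_2$ while fixing $Z_1$. Since $UV$ is uniform for
every fixed Clifford $V$, neither probability depends on the Paulis chosen.

Every $U$ reveals exactly $d-1$ of the $d^2-1$ Paulis, which gives $p$. Each
Pauli commutes with $d^2/2-2$ others, so $U$ reveals exactly $(d-1)(d-2)$ of the
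$(d^2-1)(d^2/2-2)$ ordered commuting pairs, which gives $q$. For $m=1$ there are
no such pairs and the second claim is vacuous.
\end{proof}

\begin{lemma}\label{lem:moments}
Let $\sigma$ be any $m$-qubit state and $\phi$ a rank-one projector. Measure
$\sigma$ as in step~2 of Protocol~\ref{prot:clifford}, and set
$\omega=(d+1)\bra xU\phi U^\dagger\ket x-1$. Then
\[
\E\,\omega=\tr(\sigma\phi),\qquad \E(\omega-c)^2=v .
\]
\end{lemma}

\begin{proof}
Expand the traceless operator $A=d\phi-I$ in Paulis as $A=\sum_Pa_PP$. From
$\phi^2=\phi$ we get $A^2=(d-1)I+(d-2)A$. Comparing traces, and then traceless
parts, gives
\begin{equation}\label{eq:square}
\sum_Pa_P^2=d-1,\qquad
\sum_{P\ne Q}a_Pa_Q\,\frac{PQ+QP}2=(d-2)A .
\end{equation}
Let $w_P=\bra xUPU^\dagger\ket x$. This is $0$ unless $U$ reveals $P$, in which
case it is the $\pm1$ outcome of measuring $P$ on $\sigma$. If $U$ reveals both
$P$ and $Q$, then $w_Pw_Q$ is the outcome of measuring $PQ$.
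Lemma~\ref{lem:count} therefore gives
\[
\E\,w_P=p\tr(\sigma P),\qquad \E\,w_P^2=p,\qquad
\E\,w_Pw_Q=q\tr\Bigl(\sigma\,\frac{PQ+QP}2\Bigr)\quad(P\ne Q).
\]
The last formula also covers anticommuting pairs: they are never revealed
together, so both sides vanish.

Put $W=\bra xUAU^\dagger\ket x=\sum_Pa_Pw_P$ and $r=(d-2)/(d+2)$. Then
$\E\,W=p\tr(\sigma A)$ and, by Eq.~\eqref{eq:square},
\[
\E\,W^2=p(d-1)+q(d-2)\tr(\sigma A)=\frac{d-1}{d+1}+2r\,\E\,W .
\]
Completing the square removes $\sigma$:
\[
\E(W-r)^2=\frac{d-1}{d+1}+r^2=\frac{2d^3}{(d+1)(d+2)^2}.
\]
Both claims follow on substituting
$\omega=\frac{(d+1)W+1}d=c+\frac{d+1}d\,(W-r)$.
\end{proof}

\subsection{Sample complexity}

\begin{theorem}[Theorems 10 and 11 of Ref.~\cite{N}, with smaller constants]
\label{thm:certification}
Let $\rho$ be any $n$-qubit state and $\mu=\tr(L\rho)$. For every $t>0$ and
either choice of sign, the average score in Protocol~\ref{prot:clifford}
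satisfies
\begin{equation}\label{eq:tail}
\Pr\bigl[\pm(\hat\omega-\mu)\ge t\bigr]
\le\exp\left(-\frac{Tt^2}{2v+2dt/3}\right).
\end{equation}
If
\begin{equation}\label{eq:T}
T\ge\left(\frac{32v\,\tau^2}{\eps^2}+\frac{8\tau}{3\eps}\,2^m\right)
\ln\frac1\delta ,
\end{equation}
then with probability at least $1-\delta$ the protocol outputs \textsc{Failed}
when $\bra\psi\rho\ket\psi<1-\eps$, and \textsc{Certified} when
$\bra\psi\rho\ket\psi\ge1-\eps/(2\tau)$.
\end{theorem}

\begin{proof}
Given $k$, the outcome $z$ has probability $\tr\bra z\rho\ket z$ and leaves the
selected qubits in the state proportional to $\bra z\rho\ket z$. Apply
Lemma~\ref{lem:moments} to this state with $\phi=L_{k,z}$. If $L_{k,z}=0$, use
instead $\omega=0$ and $c^2\le v$. Averaging over $k$ and $z$ gives
\[
\E\,\omega=\mu,\qquad \Var\omega\le\E(\omega-c)^2\le v .
\]
Also $|\omega-\mu|\le d$, because $-1\le\omega\le d$, $0\le\mu\le1$, and
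$d\ge2$.

Equation~\eqref{eq:tail} is now Bernstein's inequality, whose usual proof we
include. Set $\lambda=t/(v+dt/3)$. Since $j!\ge2\cdot3^{j-2}$ for $j\ge2$,
\[
\E\,e^{\pm\lambda(\omega-\mu)}
\le1+\sum_{j\ge2}\frac{\lambda^jv\,d^{j-2}}{j!}
\le1+\frac{\lambda^2v}{2(1-\lambda d/3)}
=1+\frac{\lambda t}2\le e^{\lambda t/2}.
\]
Independence and Markov's inequality bound the probability in
Eq.~\eqref{eq:tail} by $e^{-T\lambda t/2}$, as claimed.

Finally take $t=\eps/(4\tau)$, so that the threshold is $1-3t$. By
Eq.~\eqref{eq:gap}, fidelity below $1-\eps$ gives $\mu<1-4t$, and fidelity at
least $1-\eps/(2\tau)$ gives $\mu\ge1-2t$. In either case a wrong answer
requires a deviation of at least $t$ in one specified direction. By
Eqs.~\eqref{eq:tail} and~\eqref{eq:T}, this has probability at most $\delta$.
\end{proof}

Since $v<2$, this proves Eq.~\eqref{eq:main}. With $T$ chosen for $\tau^*$,
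Protocol~\ref{prot:clifford} meets Definition~\ref{def:protocol} on all of
$\cC$, so Theorem~\ref{thm:security} applies. In particular, for any
$0<\gamma<1$,
\[
T\ge\left(\frac{64(\tau^*)^2}{\eps^2}+\frac{8\tau^*}{3\eps}\,2^m\right)
\ln\frac{|\cC|}\gamma
\]
shadows per circuit limit the forgery probability to $\eta+\gamma$. For
$\rho=\ket\psi\bra\psi$, Lemma~\ref{lem:moments} gives
$\Var\omega=v-(1-c)^2=2(d-1)/(d+2)$, so the variance bound of $2$ is
asymptotically attained.

\subsection{Certifying the state in the 32-qubit experiment}

The experiment of Ref.~\cite{N} is analyzed there with $m=4$, $T=17{,}316$,
$\eps=0.88$, $\tau=8$, and threshold $0.91$. For these values its analytic bound
gives $\delta=0.36$, and a numerical spot-checking procedure (Protocols~5
and~6 there) is introduced to reach $\delta=0.15$.

Equation~\eqref{eq:tail} reaches this level directly. By Eq.~\eqref{eq:gap}, a
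fixed hypothesis with fidelity at most $1-\eps$ has $\mu\le0.89$. With $t=0.02$
and $v=136/81$,
\[
\Pr[\hat\omega\ge0.91]\le
\exp\left(-\frac{17{,}316\times0.02^2}{272/81+0.64/3}\right)<0.144 .
\]
This calculation takes the rounded parameters of Ref.~\cite{N} as given,
including the value of $\tau$, which is extrapolated there from numerical data.

\end{document}
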